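# Counting Is Enough: Testing Label-Invariant Properties with Little Memory, Many Passes, or Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the trade-off between samples and memory for testing any label-invariant property of distributions in a stream. One deterministic one-pass algorithm, which stores a few samples and counts how often they come back, is nearly optimal for every such property, even against testers with many passes or with quantum memory. Up to an arbitrarily small constant loss in the distance parameter, it replaces any $P$-pass tester using $n$ samples and $m$ bits by one using $O(n)$ samples and $O(Pm\log^2 n)$ counters. It replaces any one-pass tester using $m$ qubits by one using $O(n)$ samples and $m+O(\log n)$ counters.

## 1 Introduction

Many basic questions in distribution testing, among them uniformity, closeness, support size and entropy, do not depend on the names of the domain elements. With unlimited memory, we know what to compute for such a *label-invariant* question: the fingerprint, which records how many elements were seen once, twice, and so on. With little memory, the answer is much less clear. Known testers hash, subsample or work in batches, and each problem has needed its own lower bound.

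Canonne and Yang [CY24] gave short analyses of streaming testers for uniformity and closeness. They asked whether the resulting trade-offs are optimal, which other problems can be handled with little memory, and whether randomness helps. We answer these questions for all label-invariant properties at once, at constant distance and up to logarithmic factors in the memory. The answer does not change if the tester has quantum memory, and $P$ passes are worth little more than $P$ times the memory.

**Setting.** To treat one and several distributions together, fix $d\ge1$. A sample is a pair $(i,a)\in[k]\times[d]$ of a *label* and a *mark*, obtained by drawing $i$ from the $a$-th of $d$ unknown distributions, with $a$ uniform. An *input* is thus a list $p=(p_1,\dots,p_k)$ of vectors $p_i\in\mathbb R_{\ge0}^d$ with $\sum_i p_{ia}=1/d$ for every $a$. The reader may take $d=1$ on a first reading. We write $|v|$ for the $\ell_1$ norm, so that $d_{\rm TV}(p,q)=\frac12\sum_i|p_i-q_i|$.

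A property $\mathcal P$ is a set of inputs. It is *label-invariant* if it is closed under permutations of $[k]$. It is *$\beta$-balanced* if $p_{ia}\ge\beta|p_i|$ for all $p\in\mathcal P$ and all $i,a$. For $d=1$ every property is $1$-balanced, and closeness is $\frac12$-balanced. An *$\varepsilon$-tester* accepts inputs in $\mathcal P$ and rejects inputs at distance more than $\varepsilon$ from $\mathcal P$, each with probability at least $2/3$.

A tester reads $n$ i.i.d. samples, in the same order in each of $P$ passes, and keeps $m\ge1$ bits between samples. Its position in the stream, its random coins and its computations are free. A *quantum* tester makes one pass and keeps $m$ qubits, to which it applies a channel depending on the position and the current sample. The *effective memory* of a tester is

$$
\bar m=\bar m(n)=\begin{cases}\min(n,m)&\text{for one pass, classical or quantum,}\\ \min(n,\,Pm\log^2(2n))&\text{for $P\ge2$ classical passes.}\end{cases}\tag{1}
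$$

**Regime of parameters.** There is no restriction on $k,n,m,P$. We allow a slack $\gamma\in(0,1/2]$ in the distance, and lose a factor $C=(2/\beta\gamma)^c$, where $c$ is a large constant depending only on $d$. Our results are therefore sharp at constant distance, but do not give the exact dependence on $\varepsilon$. Constants in $O(\cdot)$ depend only on $d$ unless stated otherwise. Logarithms are in base 2, and information is measured in nats.

**Prior work.** Diakonikolas, Gouleakis, Kane and Rao [DGKR19] introduced the bipartite collision tester and proved the first trade-offs for uniformity. Li and Lyu [LL25] proved a multi-pass lower bound for that problem, and Lyu and Huang [LH26] settled one-pass entropy estimation. For closeness, there is also a two-party lower bound in which each party holds the samples of one distribution [AMN19].

The closest general result is Valiant's canonical tester [Val11]. It applies to weakly continuous label-invariant properties, has no memory constraint, and is optimal up to a factor $k^{o(1)}$. Chien, Ligett and McGregor [CLM10] gave a streaming version, as an upper bound. Table 1 summarizes these results.

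| Problem | Model | Guarantee at constant distance |
|---|---|---|
| Uniformity [DGKR19, CY24] | one pass | $n=\tilde\Theta(k/m+\sqrt k)$ |
| Uniformity [LL25] | $P$ passes | $Pnm=\tilde\Omega(k)$ |
| Closeness [DGKR19, CY24] | one pass | $n=\tilde O(k/\sqrt m+k^{2/3})$ |
| Entropy [LH26] | one pass | $n=\Theta(k/\log m)$ for $\log k\ll m\le k$ |
| Weakly continuous properties [CLM10] | one pass | upper bound only |
| **Every balanced label-invariant property** | **$P$ passes, or quantum** | **$n$ up to constants, $m$ up to logarithms** |

*Table 1: Previous trade-offs, and ours in the last row.*

### 1.1 Our results

A *counter* consists of one stored sample and $d$ counts. In the theorem below, it takes $O(\log(kCs))$ bits.

**Theorem 1.** *Let $\mathcal P$ be label-invariant and $\beta$-balanced, and suppose that it has an $\varepsilon$-tester with $n$ samples and effective memory $\bar m$. Let $s,M$ be integers with*

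$$
s\ge Cn,\qquad C\log s\le M\le s,\qquad Ms\ge Cn\bar m .
$$

*Then $\mathcal P$ has a deterministic one-pass $(\varepsilon+\gamma)$-tester (Algorithm 1) with $M$ counters and at most $Cs$ samples. In particular, for constant $\beta$ and $\gamma$, it needs only $O(n)$ samples and $\bar m+O(\log n)$ counters.*

So randomness saves at most a logarithmic factor in memory, and so do qubits, although they can save an exponential factor for other streaming problems [GKKRW07]. Moreover, memory can always be traded for samples at the rate known for uniformity. No continuity is assumed, and for $d=1$ tolerant testing is covered by taking $\mathcal P$ to be a neighborhood of another property.

Theorem 1 comes from an explicit description of the trade-off. For $j,l\in\mathbb N^d$ we use the multi-index notation $j!$, $v^j$, $\binom jl$ and $l\le j$, and write $e_a$ for the unit vectors. Given $s$ and an input $p$, let $x_i=sp_i$ and $u_i=(1-|p_i|)^s$, and define the *damped moments*

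$$
\phi_0(p)=\frac1s\sum_i(1-u_i),\qquad \phi_j(p)=\frac1s\sum_i\frac{x_i^j}{j!}\,u_i\quad(j\neq0).
$$

Let $\phi_j^*(p)=\min_{0\ne l\le j}\phi_l(p)$ and $\phi^*_j(p,q)=\min_{0\ne l\le j}(\phi_l(p)+\phi_l(q))$. Set $K=200d$.

**Definition 2.** Two inputs $p,q$ are *$(s,M,\gamma)$-alike* if both of the following hold.

- **(A1)** $|\phi_0(p)-\phi_0(q)|\le K/\sqrt M$, and $|\phi_j(p)-\phi_j(q)|\le K^{|j|}\sqrt{\phi_j^*(p,q)/M}$ for all $j\ne0$.
- **(A2)** After relabeling $q$, we have $\sum_i|p_i-q_i|\min(1,\,s\max(|p_i|,|q_i|))\le12\gamma$.

In words, the two inputs nearly agree on heavy labels, and their damped moments agree up to the noise of $M$ observations.

**Theorem 3.** *Let $\mathcal P$ be label-invariant and $\beta$-balanced, and let $C\le M\le s$.*

1. *Suppose that $M\ge C\log s$ and that no $p\in\mathcal P$ is $(s,M,\gamma)$-alike to an input at distance more than $\varepsilon$ from $\mathcal P$. Then Algorithm 1 is an $\varepsilon$-tester with $M$ counters and at most $Cs$ samples.*
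2. *Suppose that some $p\in\mathcal P$ is $(s,M,\gamma)$-alike to an input at distance more than $\varepsilon+2000\gamma$ from $\mathcal P$. Then every $\varepsilon$-tester has $Cn>s$ or $Cn\bar m>Ms$.*

Theorem 1 follows by combining the two parts, with $\gamma/2000$ in place of $\gamma$ and a larger $c$. Finding a trade-off thus becomes a calculation with moments, as the next result illustrates.

**Corollary 4.** *Let $\alpha=2$ for closeness, and $\alpha=\max(2L,4L-4)$ for the property of having at most $L$ distinct nonzero probabilities. Fix $L$ and a sufficiently small $\varepsilon$. Every $\varepsilon$-tester has $\bar m=\Omega((k/n)^\alpha)$. Conversely, if $(k/n)^\alpha\le n\le k$, then $O(n)$ samples and $O((k/n)^\alpha+\log n)$ counters suffice.*

The case $L=1$ is generalized uniformity testing [BC17, DKS18].

### 1.2 Outline of techniques

The algorithm (Section 2) uses the data structure of the bipartite collision tester [DGKR19], which also underlies the entropy estimator of [ABIS19]. The main work is to show that no other algorithm does much better.

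- **Grafting (Section 4).** If $p$ and $q$ are alike, we graft the heavy labels of $p$ onto the light labels of $q$. The result is close to $q$, so a tester must reject it. Its stream differs from that of $p$ only in the expected numbers of light labels seen twice, three times, and so on. Separating heavy from light labels and using Roos's Poisson approximation both follow [Val11]. We use a random, smooth threshold, which makes these expected numbers proportional to the damped moments.

- **Smoothness (Section 3).** We show that the acceptance probability of any small-memory algorithm varies slowly with those expected numbers. We encode each repetition by independent bits, so that a derivative of the acceptance probability becomes a correlation with a sum of parities. Two savings then multiply. The algorithm cannot tell which samples will repeat, as in set disjointness. What it does learn accumulates only like a random walk, as in gap-Hamming.

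For many passes, we combine cut-and-paste [BJKS04] with an infinitesimal form of the correlation bound of [HLPS19], at every time scale. Composing disjointness with a gap problem goes back at least to [WZ12], and a decomposition by time scales appears in [Din20]. For one pass, we track relative entropy along the stream, much as in [DGKR19, LH26].

## 2 Testing via Counting

We start with two bounds on damped moments. For $b\ge1$ we have $x^l/l!\le b^{|l|}e^{|x|/b}$. Together with $j!\ge l!\,(j-l)!$, this gives

$$
\frac1s\sum_i\frac{x_i^j}{j!}\,u_i\,e^{-|x_i|/b}\le b^{|j|}\phi_j^*(p).\tag{2}
$$

Next, pick $a$ with $j_a\ge1$. Then $\phi_j(p)=\sum_ip_{ia}g_i$, where $g_i=x_i^{j-e_a}u_i/j!\le\min(1,2^{|j|}e^{-|x_i|/2})$. Since $\phi_j^2\le\sum_ip_{ia}g_i^2$, inequality (2) yields

$$
\phi_j(p)\le1,\qquad \phi_j(p)\le2^{|j|}\sqrt{\phi_j^*(p)}.\tag{3}
$$

In particular, (A1) holds automatically for $|j|>\log s$ when $M\le s$.

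The algorithm stores $M$ samples $(X_b,A_b)$ and then reads $s'=\lceil10^6ds/\gamma^5\rceil$ more. Let $N_i\in\mathbb N^d$ count the occurrences of label $i$, by mark, among these $s'$ samples.

For $1\le|j|\le\log s$, fix a mark $a$ with $j_a\ge1$ and let $l=j-e_a$. Fix also a sequence of $|l|$ marks in which each mark $a'$ occurs $l_{a'}$ times. Let $E_i$ be the event that the first $s$ of the $s'$ samples avoid $i$, and the next $|l|$ have label $i$ and the prescribed marks. Set $f_j(N_i)=\Pr[E_i\mid N_i]$. Similarly, let $f_0(N_i)$ be the conditional probability that the first $\sigma$ samples avoid $i$, for $\sigma$ uniform in $\{0,\dots,s-1\}$. These functions depend on neither $p$ nor $i$. As $\Pr[E_i]=p_i^lu_i$, the statistics

$$
\hat\phi_0=\frac1M\sum_bf_0(N_{X_b}),\qquad\hat\phi_j=\frac{s^{|l|}}{j!\,M}\sum_{b:\,A_b=a}f_j(N_{X_b})
$$

are unbiased for $\phi_0(p)$ and $\phi_j(p)$. Call an input $p$ *consistent* with the counters if:

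- **(C1)** $|\hat\phi_0-\phi_0(p)|\le K/(2\sqrt M)$, and $|\hat\phi_j-\phi_j(p)|\le\frac12K^{|j|}\sqrt{\phi^*_j(p)/M}$ for $1\le|j|\le\log s$.
- **(C2)** A uniform $b\in[M]$ can be coupled with a label $X$ of law $(|p_i|)_i$ so that $|N_{X_b}/s'-p_X|\le\frac\gamma2\max(|p_X|,\gamma/s)$, except with probability $\gamma/2$.

> **Algorithm 1: Testing by storing and counting**
>
> 1. Store the first $M$ samples $(X_1,A_1),\dots,(X_M,A_M)$.
> 2. Read $s'$ more samples, maintaining $N_{X_1},\dots,N_{X_M}$.
> 3. Accept if and only if some $p\in\mathcal P$ is consistent with the counters.

Only the last step depends on $\mathcal P$, and we make no claim about its running time. Part 1 of Theorem 3 follows from the next two lemmas.

**Lemma 5.** *If $C\log s\le M\le s$, the true input is consistent with probability at least $0.9$.*

*Proof.* Appendix A.1 shows that, for every function $f$,

$$
\operatorname{Var}\Big[\frac1M\sum_bf(A_b,N_{X_b})\Big]\le\sum_{i,a}p_{ia}\Big(\frac1M+3|p_i|\Big)\mathbb E[f(a,N_i)^2].\tag{4}
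$$

As $f_0\le1$ and $\mathbb Ef_0(N_i)\le1/(s|p_i|)$, we get $\operatorname{Var}\hat\phi_0\le4/M$.

For $j\ne0$, Jensen's inequality shows that $\mathbb Ef_j(N_i)^2$ can only increase if we replace $s'$ by $2s$. With $2s$ samples and counts $v$, the first $s$ samples avoid $i$ with probability at most $2^{-|v|}$. The next $|l|$ are then as prescribed with probability at most $v^l(e/s)^{|l|}$. Since $v^l\le l!\,4^{|l|}e^{|v|/4}$, we have $f_j(v)\le l!\,(4e/s)^{|l|}(2/3)^{|v|}$. Hence

$$
\mathbb Ef_j(N_i)^2=\mathbb E[\mathbf 1_{E_i}f_j(N_i)]\le l!\,(4e/s)^{|l|}\,p_i^lu_i\,e^{-|x_i|/3}.
$$

Insert this in (4), and use $M\le s$, the bound $(1+3y)e^{-y/6}\le8$, and (2) with $b=6$. This gives $\operatorname{Var}\hat\phi_j\le8\cdot66^{|j|}\phi_j^*(p)/M$. There are at most $d^r$ indices with $|j|=r$, so by Chebyshev's inequality (C1) fails with probability at most $0.06$.

For (C2), split $\{v\ge0:|v|\le1\}$ into dyadic shells, and each shell along a grid. This gives $B=O(\gamma^{-d}\log(s/\gamma))$ parts, within each of which $|v-v'|\le\frac\gamma8\max(|v'|,\gamma/s)$. The empirical law of the part containing $p_{X_b}$ is at expected distance at most $\sqrt{B/M}\le\gamma/100$ from its true law.

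Moreover, $\mathbb E|N_i/s'-p_i|\le\sqrt{d|p_i|/s'}\le10^{-3}\gamma^2\max(|p_i|,\gamma/s)$. So the expected fraction of $b$ with $|N_{X_b}/s'-p_{X_b}|>\frac\gamma4\max(|p_{X_b}|,\gamma/s)$ is at most $\gamma/250$. Couple the parts optimally. By Markov's inequality, (C2) fails with probability at most $0.03$. ∎

**Lemma 6.** *Two inputs consistent with the same counters are $(s,M,\gamma)$-alike.*

*Proof.* (A1) follows from (C1) and (3). For (A2), glue the two couplings from (C2). This gives a coupling $\Gamma$ of the label distributions of $p$ and $q$ under which $|p_i-q_{i'}|\le\gamma\max(z_{ii'},\gamma/s)$ except with probability $\gamma$, where $z_{ii'}=\max(|p_i|,|q_{i'}|)$.

Call $(i,i')$ good if $z_{ii'}\ge\gamma/s$ and $|p_i-q_{i'}|\le\gamma z_{ii'}$. The matrix $\Gamma_{ii'}/z_{ii'}$, restricted to good pairs, is doubly substochastic. It is therefore the mean of a random matching of good pairs. Among the labels of $p$ of mass at least $\gamma/s$, the unmatched ones have expected total mass at most $2\gamma$, and likewise for $q$.

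Fix a matching that leaves at most $4\gamma$ such mass unmatched, and extend it to a permutation. In (A2), the matched pairs contribute at most $2\gamma$. The other pairs contribute at most $2\gamma$ when $z_{ii'}<\gamma/s$, and at most $8\gamma$ otherwise. ∎

## 3 Smoothness via Groups

A *cluster of type* $j\in\mathbb N^d\setminus\{0\}$ is a set of items sharing a label, $j_a$ of which have mark $a$. It is a *singleton* if $|j|=1$. A list of at most $k$ clusters defines a random stream: give the clusters distinct uniformly random labels, give the items independent uniform times in $[0,1]$, and sort by time. The algorithm does not see the times.

Fix an algorithm, a list $R$ of clusters, an integer $t\ge2$, and a vector $T\in\mathbb N^d$ with all $T_a\ge t$. Assume that $|T|$ plus the number of items of $R$ is at most $k/2$. Let $\kappa=\bar m(t)/t$, with $\bar m(\cdot)$ as in (1).

Given counts $F=(F_j)_{|j|\ge2}$, form the list consisting of $R$, of $F_j$ clusters of each type $j$, and of enough singletons that exactly $T_a$ items outside $R$ have mark $a$. Let $\mathrm{acc}(F)$ be the acceptance probability on this list, or $0$ if there is no such list. For intensities $G=(G_j)_{|j|\ge2}$, let $\mathrm{Acc}(G)=\mathbb E\,\mathrm{acc}(F)$, where the $F_j\sim\mathrm{Poi}(G_j)$ are independent. Write $G_j^*=\min\{G_l:l\le j,\ |l|\ge2\}$.

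**Proposition 7.** *If $\sum_j|j|^2G_j$ and $\sum_j|j|^2G'_j$ are at most $t/8$, then, with the convention $0/0=0$,*

$$
|\mathrm{Acc}(G)-\mathrm{Acc}(G')|\le\sqrt\kappa\sum_{|j|\ge2}O(1)^{|j|}\,\frac{|G_j-G_j'|}{\sqrt{(G+G')^*_j}}.
$$

The proof uses the following experiment. Besides some ordinary clusters, the stream contains $Q$ *groups* of $r\ge2$ items each, and some *loose* items. Every group item or loose item $y$ has two *candidate* labels, called $+$ and $-$. An independent fair sign $B_y$ selects the one it shows.

The $+$ candidates within a group coincide. Apart from this, all candidates and all labels of ordinary clusters are distinct and uniformly random. This takes at most $k$ labels. Thus the items of a group with sign $+$ form a cluster, while its other items, and all loose items, are singletons.

Let $W_g$ be the product of the signs in group $g$, and let $\mathrm{out}\in\{0,1\}$ be the output of the algorithm.

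**Lemma 8.** *If there are at least $t/2$ loose items of each mark, then $\big|\mathbb E[\mathrm{out}\cdot\sum_gW_g]\big|\le O(1)^r\sqrt{Q\kappa}$.*

*Proof of Proposition 7.* The partial derivative $\psi_l=\partial\,\mathrm{Acc}/\partial G_l$ is the expected change in $\mathrm{acc}$ caused by one more cluster of type $l$. Set $\psi_l=0$ for $|l|\le1$, and let

$$
\hat\psi_j=\sum_{l\le j}(-1)^{|j-l|}\tbinom jl\psi_l,\qquad\text{so that}\qquad\psi_j=\sum_{l\le j}\tbinom jl\hat\psi_l .
$$

Fix $j$ with $r=|j|\ge2$ and $G_j^*>0$. Take $Q\sim\mathrm{Poi}(G_j^*)$ groups whose marks have type $j$. A group yields a cluster of type $l\le j$ with probability $2^{-r}\binom jl$. Add $R$, and add independent ordinary clusters of each type $l$ with intensity $G_l-G_j^*2^{-r}\binom jl\ge0$, where $\binom jl=0$ unless $l\le j$. Fill up to $T$ with loose items. By Poisson thinning, the resulting counts $F_l$ are independent $\mathrm{Poi}(G_l)$ variables.

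Now tilt the law of the signs in each group by the factor $1+\theta W_g$. This adds $\theta G_j^*2^{-r}(-1)^{|j-l|}\binom jl$ to the intensity of type $l$. Differentiating at $\theta=0$ gives

$$
G_j^*\,2^{-r}\,\hat\psi_j=\mathbb E\Big[\mathrm{acc}(F)\sum_gW_g\Big].
$$

The number of items in groups and in ordinary clusters outside $R$ does not depend on the signs. Its mean and variance are at most $t/4$, so it exceeds $t/2$ with probability at most $4/t$. On that event we use $\mathbb E[\,|\sum_g W_g|\mid Q]\le\sqrt Q$, and by Cauchy–Schwarz the contribution is at most $\sqrt{4G_j^*/t}\le2\sqrt{\kappa G_j^*}$. Off that event, Lemma 8 applies.

Hence $|\hat\psi_j|\le O(1)^{|j|}\sqrt{\kappa/G_j^*}$. Since $G_l^*\ge G_j^*$ for $l\le j$, a bound of the same form holds for $\psi_j$. Finally, integrate the derivative along $(1-\theta)G+\theta G'\ge\theta(1-\theta)(G+G')$, using $\int_0^1d\theta/\sqrt{\theta(1-\theta)}=\pi$. ∎

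It remains to prove Lemma 8. The bound $\sqrt Q$ is trivial, so we may assume $\kappa<1$. Let $\mathcal Z$ consist of all times, candidates and labels of ordinary clusters. All information quantities below are computed for a fixed value of $\mathcal Z$, and then averaged.

We use one symmetry twice. Let $y$ be a group item and $y'$ a loose item with the same mark. *Swapping* them means exchanging their times, and renaming labels so as to exchange their candidates. This preserves the law of $\mathcal Z$ and puts $y$ in the place of $y'$. The marks and candidates seen at each time are unchanged, except for the $+$ candidate of the other items in the group of $y$.

### 3.1 One pass, with classical or quantum memory

Any public coins may be fixed, and private coins are absorbed in the channels. Fix $\mathcal Z$ and tilt each group by $1+\theta W_g$. The signs can then be generated in stream order. Each is a fresh fair sign, except that the last sign of group $g$ is $V_gW_g$. Here $V_g$ is the product of the earlier signs of $g$, and $W_g$ is a fresh sign of mean $\theta$.

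Track the relative entropy between the memory states under $\theta$ and under $0$. Channels do not increase it. Every sign is marginally fair, and is independent of the memory under $0$. So appending a sign $B$ to the memory $S$ increases the relative entropy by exactly $I_\theta(B;S)$.

This increase vanishes except at the last item of a group. There it equals $I_\theta(V_gW_g;S_g)\le\theta^2I_\theta(V_g;S_g)$ by Appendix A.2, where $S_g$ is the memory just before that item. Applying Pinsker's inequality and letting $\theta\to0$, we obtain

$$
2\,\mathbb E\Big[\mathrm{out}\cdot\sum_gW_g\,\Big|\,\mathcal Z\Big]^2\le\sum_gI_0(V_g;S_g).\tag{5}
$$

From now on all signs are fair. Let $y$ be the first item of $g$, and let $S'$ be the memory just before its second item, which arrives at time $\tau$. Conditioning on the signs of the middle items and using data processing gives $I(V_g;S_g)\le I(B_y;S')$.

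Let $Y$ consist of $y$ and the loose items of the same mark that arrive before $\tau$. Their signs are independent, so $\sum_{y'\in Y}I(B_{y'};S')\le m$. For quantum memory this follows from strong subadditivity and Holevo's bound (cf. [Nay99]). Swapping $y$ with a member of $Y$ changes nothing that the algorithm sees before $\tau$. Therefore

$$
\mathbb E\,I(B_y;S')\le\mathbb E\frac m{|Y|}\le\mathbb E\frac{2m}{t\tau}=\frac{2rm}t .
$$

Here we used $\mathbb E[1/(1+\mathrm{Bin}(N,\tau))]\le1/(N\tau)$, and that $\mathbb E[1/\tau]=r$ for the second smallest of $r$ uniform times. Averaging (5) proves the lemma for one pass. ∎

### 3.2 Many passes

By linearity, we may fix all the coins. Call a dyadic interval of length $2^{-\ell}$ a *cell of level $\ell$*. Let $\Pi_\ell$ list the memory states at the ends of all such cells, in all passes.

Given $\mathcal Z$, this is the transcript of a blackboard protocol whose players are the cells, each holding the signs of its own items. Every player writes $Pm$ bits in total. The players' inputs are independent given any prefix of the transcript. The transcript $\Pi_\ell$ determines the output and all coarser transcripts.

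Let $\ell_1(g)$ be the first level at which the items of $g$ are not all in one cell. Let $\ell_2(g)\ge\ell_1(g)$ be the first level at which they lie in distinct cells. Then $\Pr[\ell_2(g)\ge\ell]\le r^22^{-\ell}$. Put $\ell^*=\lceil\log t\rceil$. By the trivial bound, the groups with $\ell_2(g)>\ell^*$ contribute at most $r\sqrt{Q/t}$, and we ignore them from now on.

**From correlation to information.** We need the following inequality. It is an infinitesimal relative of the bound of [HLPS19], and we prove it in Appendix A.3. If $X,Y\in\{\pm1\}^N$ are independent and uniform, and remain independent given a finitely valued $\Pi$, then

$$
\mathbb E\big[\,\mathbb E[\langle X,Y\rangle\mid\Pi]^2\,\big]\le5\,I(X,Y;\Pi).\tag{6}
$$

A group with $\ell_1(g)=\ell$ meets exactly one even-numbered and one odd-numbered cell of level $\ell$. Write $W_g=X_gY_g$ accordingly, and apply (6) to these groups with $\Pi=\Pi_\ell$. The signs of different groups are independent, so $I(X,Y;\Pi_\ell)\le\sum_{g:\ell_1(g)=\ell}I_g$, where

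$$
I_g=I\big(\text{signs of }g\,;\ \Pi_{\ell_2(g)}\ \big|\ \text{signs of all other groups}\big).
$$

Summing over the levels with Cauchy–Schwarz, the remaining groups contribute at most

$$
\Big(5\ell^*\sum_g\sum_{\ell\le\ell^*}\mathbb E\big[I_g\mathbf 1_{\ell_2(g)=\ell}\big]\Big)^{1/2}.\tag{7}
$$

**The information about one group.** Fix $\mathcal Z$ with $\ell_2(g)=\ell$, and fix the signs of the other groups. For $S\subseteq g$, let $\mu_S$ be the law of $\Pi_\ell$, over the loose signs, when exactly the items of $S$ have sign $+$. Write $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$.

The items of $g$ belong to different players. So for $y\notin S$ we have the cut-and-paste identity $\mu_{S\cup\{y\}}\,\mu_\emptyset=\mu_S\,\mu_{\{y\}}$ pointwise. It follows that

$$
H(\mu_{S\cup\{y\}},\mu_\emptyset)=H(\mu_S,\mu_{\{y\}})\le H(\mu_S,\mu_\emptyset)+H(\mu_{\{y\}},\mu_\emptyset).
$$

By induction, $H(\mu_S,\mu_\emptyset)\le\sum_{y\in g}H(\mu_{\{y\}},\mu_\emptyset)$ for all $S$.

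Let $\bar\mu$ be the average of the $\mu_S$. Since $\mu_S\le2^r\bar\mu$,

$$
D(\mu_S\|\bar\mu)\le\chi^2(\mu_S,\bar\mu)\le(1+2^{r/2})^2H^2(\mu_S,\bar\mu).
$$

By convexity of $H^2$, the information in $\Pi_\ell$ about the signs of $g$ is thus at most $O(1)^r\sum_{y\in g}H^2(\mu_{\{y\}},\mu_\emptyset)$.

Now freeze the signs of $g\setminus\{y\}$ at $-$, and leave $B_y$ fair. In this experiment $H^2(\mu_{\{y\}},\mu_\emptyset)\le4I(B_y;\Pi_\ell)$, because $H^2\le D$. Let $Y$ consist of $y$ and the loose items of the same mark in its cell. Only the messages of that cell carry information about its signs, so $\sum_{y'\in Y}I(B_{y'};\Pi_\ell)\le Pm$.

Swapping $y$ with a member of $Y$ preserves the event $\ell_2(g)=\ell$. It also changes nothing that the algorithm sees, since the other items of $g$ do not show their $+$ candidate. So, given the cells of the items of $g$,

$$
\mathbb E\,I(B_y;\Pi_\ell)\le\mathbb E\frac{Pm}{|Y|}\le\frac{2^{\ell+1}Pm}t .
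$$

Multiplying by $\Pr[\ell_2(g)=\ell]\le r^22^{-\ell}$ gives $\mathbb E[I_g\mathbf 1_{\ell_2(g)=\ell}]\le O(1)^rPm/t$. Hence (7) is at most $O(1)^r\ell^*\sqrt{QPm/t}$, which completes the proof of Lemma 8. ∎

## 4 Lower Bounds via Grafting

We now prove part 2 of Theorem 3. Let $p\in\mathcal P$ and $q$ be as in the statement, with $q$ relabeled as in (A2). Suppose for contradiction that some $\varepsilon$-tester has $Cn\le s$ and $Cn\bar m\le Ms$. In this section, $\lesssim$ hides factors $(2/\beta\gamma)^{O(1)}$ that do not depend on $c$.

Multiply $n$ by $\lceil10^4d/\beta\gamma\rceil$, and let the tester ignore the extra samples. It then errs with probability at most $0.34$ when given $\mathrm{Poi}(n)$ samples. The three quantities

$$
\rho=n/s,\qquad1/M,\qquad n\bar m/(Ms)
$$

are all $\lesssim1/C$. We may therefore assume that they are below any fixed power of $\beta\gamma/2$.

We claim that $\sum_i|p_i|u_i(p)\ge\gamma$. Otherwise, the labels with $|p_i|<1/s$ would have total mass at most $4\gamma$, as $u_i\ge1/4$ for them. Then (A2) would give $d_{\rm TV}(p,q)\le16\gamma$, which is false. By balance and (A1), and since $|p_i|u_i\le1/s$, the claim implies

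$$
\phi_{e_a}(p)\ge\beta\gamma,\qquad\phi_{e_a}(q)\ge\beta\gamma/2,\qquad k\ge\gamma s.\tag{8}
$$

**The graft.** Let $\delta=c_1(\beta\gamma)^{-2}M^{-1/2}$ and $\eta=c_2\delta/(\beta\gamma)$, where $c_1,c_2$ are large constants depending on $d$. For $\tau\in[1-\eta,1+\eta]^d$, to be chosen below, set

$$
\tilde q_i=(\tau_aq_{ia})_a,\qquad w_i=e^{n|p_i|}u_i(p),\qquad w_i'=(1-\delta)\,e^{n|\tilde q_i|}u_i(q).
$$

Both weights lie in $[0,1]$. Draw independent uniform $U_1,\dots,U_k\in[0,1]$. The *graft* $h$ is the list of all $p_i$ with $U_i>w_i$ and all $\tilde q_i$ with $U_i\le w_i'$.

With $\mathrm{Poi}(n)$ samples, an entry $v$ produces a cluster of type $j$ with probability $\mathrm{poi}(nv,j)=e^{-n|v|}(nv)^j/j!$. So for $j\ne0$, the removed and the added entries produce on average

$$
G_j=\sum_iw_i\,\mathrm{poi}(np_i,j)=s\rho^{|j|}\phi_j(p),\qquad G_j'=\sum_iw_i'\,\mathrm{poi}(n\tilde q_i,j)=(1-\delta)\tau^js\rho^{|j|}\phi_j(q)
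$$

clusters of type $j$. By (A1) and (3),

$$
|G_j-G_j'|\le s\,O(\rho)^{|j|}\,\eta\sqrt{\phi_j^*(p,q)}.\tag{9}
$$

**The graft has the right mass.** Treating the singleton term separately and using (9) for the others,

$$
\frac1n\sum_{j\neq0}j_a(G_j'-G_j)=(\tau_a-1)\phi_{e_a}(q)+O(\delta+\rho\eta).
$$

By (8), this has the sign of $\tau_a-1$ whenever $\tau_a=1\pm\eta$. The Poincaré–Miranda theorem (the intermediate value theorem, when $d=1$) gives a $\tau$ for which

$$
\sum_jj_aG_j'=\sum_jj_aG_j\quad\text{for all }a.\tag{10}
$$

Fix this $\tau$. The total mass $h_{\cdot a}$ of mark $a$ in $h$ then has mean $1/d$. Its variance is at most $\sum_i(w_i|p_i|^2+w_i'|\tilde q_i|^2)=O(1/s)$. Let $\bar h$ be $h$ with each mark rescaled to total mass $1/d$. This is defined except with probability $O(1/s)$.

**The graft fits in the domain.** Its expected number of entries is $k-\mu$, where

$$
\mu=\sum_i(w_i-w_i')=s(\phi_0(q)-\phi_0(p))+\delta\sum_iu_i(q)+\sum_{j\ne0}(G_j-G_j').
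$$

For the input $q$, Cauchy–Schwarz gives $(\sum_iu_i|x_i|)^2\le s\sum_iu_i$. So $\sum_iu_i(q)\ge\beta^2\gamma^2s/4$ by (8), and

$$
\mu\ge(c_1/4-K)\,s/\sqrt M-O(n\eta)\ge100\sqrt s.
$$

The variance of the number of entries is at most $\sum_i|w_i-w_i'|\le\mu+2\sum_i(1-w_i)\le\mu+2s$. Thus $h$ has at most $k$ entries with probability at least $0.999$.

**The graft is close to $q$.** Give each retained $\tilde q_i$ the label $i$. Give each retained $p_i$ the label $i$ if it is free, and afterwards give the remaining ones any free labels. With $z_i=\max(|p_i|,|q_i|)$, the $\ell_1$ distance from $h$ to $q$ is bounded by a random variable of mean at most

$$
\eta+\sum_i(1-w_i)|p_i-q_i|+\sum_i|w_i-w_i'|\,z_i.\tag{11}
$$

Let $\omega(y)=e^{ny}(1-y)^s$. Then $w_i=\omega(|p_i|)$ and $|w_i'-\omega(|q_i|)|\le\delta+\eta$. Also $|\omega'(y)|\le se^{-sy/2}$, so $1-w_i\le\min(1,sz_i)$. Considering the cases $y\le z/2$ and $y>z/2$ separately, we find

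$$
z\,|\omega(y)-\omega(z)|\le2(z-y)\min(1,sz)\qquad(0\le y\le z\le1).
$$

By (A2), expression (11) is at most $36\gamma+2\delta+3\eta\le37\gamma$. Rescaling adds $O(s^{-1/2})$ in expectation. So, with probability at least $0.98$, the list $\bar h$ is an input within distance $2000\gamma$ of $q$, and hence at distance more than $\varepsilon$ from $\mathcal P$.

Relabel $p$ and $\bar h$ uniformly at random. The tester accepts the first with probability at least $0.66$, and the second with probability at most $0.36$. In both cases the stream is generated from its list of clusters as in Section 3. We now show that these two probabilities are in fact close.

**Passing to Poisson counts.** We use three standard facts.

1. Two product Poisson laws with means $\lambda_j$ and $\lambda_j'$ are at total variation distance at most $(\sum_j(\sqrt{\lambda_j}-\sqrt{\lambda_j'})^2)^{1/2}$.
2. Shifting $\mathrm{Poi}(\lambda)$ by one changes it by at most $\lambda^{-1/2}$ in total variation.
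3. (Roos [Roo99]; see also [Val11].) Suppose that independent trials $i$ each produce at most one object, which has type $j$ with probability $r_{ij}$. Then the vector of type counts is within $O\big(\sum_j\sum_ir_{ij}^2/\sum_ir_{ij}\big)$ of the product Poisson law with the same means. Countably many types are handled by a limit.

By fact 1, using $h$ in place of $\bar h$ changes the law of the cluster list by $O(\sqrt\rho)$, since $n\,\mathbb E\sum_a(\sqrt{h_{\cdot a}}-\sqrt{1/d})^2=O(\rho)$.

Let $R$ be the list of nonempty clusters produced by the $p_i$ with $U_i>w_i$, together with their indices. It has the same law for $p$ and for $h$. Given $R$, the other clusters come from independent trials, one for each $i$. Their probabilities $r_{ij}$ depend only on whether $i\in R$. We claim that in both cases

$$
r_{ij}\le2(4\rho)^{|j|}.
$$

For $p$, we have $\Pr[i\notin R]\ge e^{-n|p_i|}$, so $r_{ij}\le w_i(np_i)^j/j!\le(2\rho)^{|j|}$.

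For $h$, the conditional probability that $U_i\le w_i'$ is at most $w_i'$ if $i\in R$. If $i\notin R$, it is at most $\min(w_i,w_i')e^{n|p_i|}+w_i'\le2\sqrt{w_i'}$, because $w_i\le e^{-2n|p_i|}$. So $r_{ij}\le2e^{-s|q_i|/2}(2nq_i)^j/j!\le2(4\rho)^{|j|}$, as claimed.

By fact 3, the counts given $R$ are within $O(\rho)$ of independent Poisson variables with means $\lambda_j=\sum_ir_{ij}$. For $p$, the variable $\lambda_j$ has mean $G_j$ and variance at most $2(4\rho)^{|j|}G_j$. Hence $\mathbb E\sum_j(\sqrt{\lambda_j}-\sqrt{G_j})^2=O(\rho)$, and the same holds for $h$ with $G'$. Up to an error $O(\sqrt\rho)$, we may thus assume that the counts $F_j$ of clusters outside $R$ are independent of $R$ and of each other, with laws $\mathrm{Poi}(G_j)$ for $p$ and $\mathrm{Poi}(G_j')$ for $h$.

The number of items of mark $a$ outside $R$ is $T_a=F_{e_a}+\sum_{|j|\ge2}j_aF_j$. The last sum has mean and variance $O(\rho n)$, while $F_{e_a}$ has mean $\gtrsim n$ by (8). By fact 2, replacing that sum in $T_a$ by an independent Poisson variable of the same mean changes the joint law of $T$ and $(F_j)_{|j|\ge2}$ by $\lesssim\sqrt\rho$.

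After this replacement, $T$ is independent of $R$ and of $(F_j)_{|j|\ge2}$. By (10), the pair $(R,T)$ has the same law in both cases.

**Applying smoothness.** Take $t=\lfloor\beta\gamma n/2\rfloor$. By (8), with probability at least $0.99$ every $T_a$ is at least $t$ and the stream has at most $k/2$ items. Also $\sum_{|j|\ge2}|j|^2(G_j+G_j')=O(\rho n)\le t/8$. So Proposition 7 applies, with $\kappa\lesssim\bar m/n$.

Since $(G+G')_j^*\ge s(\rho/4)^{|j|}\phi_j^*(p,q)$, the proposition and (9) give

$$
|\mathrm{Acc}(G)-\mathrm{Acc}(G')|\lesssim\sqrt{\frac{\bar m}n}\cdot\eta\sqrt s\sum_{|j|\ge2}O(\sqrt\rho)^{|j|}\lesssim\sqrt{\frac{\bar m}{n}\cdot\frac sM}\cdot\rho=\sqrt{\frac{n\bar m}{Ms}}.
$$

Adding up the errors, the two acceptance probabilities differ by less than $0.1$ once $c$ is large enough. This contradicts the gap of $0.3$ found above, and proves Theorem 3. ∎

### 4.1 Closeness testing and other examples

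We now prove Corollary 4. Here constants may depend on $L$ and $\varepsilon$, and $\gamma$ is a small multiple of $\varepsilon$.

**Lower bounds.** Take $s=\lceil Cn\rceil$. We build $p$ and $q$ from $\Theta(k)$ *light* labels of mass $\Theta(1/k)$, and let $\xi=\Theta(s/k)$ be the largest $|x_i|$ among them. We may assume $\xi\le\gamma$, since otherwise there is nothing to prove. Then (A2) holds.

Suppose that the sums $\sum_ix_i^j$ agree for $p$ and $q$ whenever $1\le|j|\le D$. Expanding $u_i=(1-|x_i|/s)^s$ gives, for all $j$,

$$
|\phi_j(p)-\phi_j(q)|\le e\,\xi^{\max(D,|j|-1)}/j!.
$$

There are two ways to use this.

- If $d=1$ and a constant fraction of the mass is on labels with $x_i=\xi$, then $\phi_j^*(p,q)=\Omega(\xi^{j-1}/j!)$. So (A1) holds with $M=\Omega(\xi^{-D})$.
- We may instead add to both inputs $\lfloor s/2\rfloor$ *heavy* labels with $x_i=(1/d,\dots,1/d)$, leaving the rest of the mass to the light ones. Then $\phi_j^*(p,q)=\Omega(d^{-|j|}/j!)$, and (A1) holds with $M=\Omega(\xi^{-2D})$.

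For closeness, use the heavy labels. Let the light labels be proportional to $(1,1)$ in $p$. In $q$, let half be proportional to $(2,0)$ and half to $(0,2)$. Then $D=1$.

For the second property, recall that $\sum_b(-1)^b\binom{2L'+1}bb^r=0$ for $r\le2L'$. For each $b\in[2L'+1]$, take a number of labels proportional to $\binom{2L'+1}b$, each of mass proportional to $b$. Put even $b$ in $p$ and odd $b$ in $q$. Then $p$ has $L'$ light levels, $q$ has $L'+1$, and $D=2L'$. Use $L'=L$ without heavy labels or, if $L\ge2$, use $L'=L-1$ with them. Either way, $q$ has $L+1$ well-separated levels of constant mass, so it is far from the property.

Apply Theorem 3 with $\min(M,s)$ counters; the claim is trivial if $M<C$. As $\bar m\le n$, we get $\bar m=\Omega((k/n)^\alpha)$.

**Upper bounds.** Let $\lambda=n/k\le1$. Take $M=C'(\lambda^{-\alpha}+\log2n)$ and $s=C'^2n$, rounded up, for a large constant $C'$. We show that any $q$ alike to some $p\in\mathcal P$ is $O(\gamma)$-close to $\mathcal P$. By (A2), the labels with $|q_i|\ge1/s$ can be corrected at cost $O(\gamma)$. The other labels have $u_i(q)\ge1/4$.

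For closeness, the quantity $\frac1s\sum_i(x_{i1}-x_{i2})^2u_i=2(\phi_{(2,0)}+\phi_{(0,2)}-\phi_{(1,1)})$ vanishes at $p$. It is therefore $O(M^{-1/2})$ at $q$. By Cauchy–Schwarz, $\sum_iu_i(q)|q_{i1}-q_{i2}|=O((\lambda\sqrt M)^{-1/2})\le\gamma$, as needed.

For the second property, let $\xi_1\le\dots\le\xi_L$ list the nonzero values of $sp_i$, with repetitions if necessary. Let $\xi_b'=\max(\xi_b,\lambda)$, and put

$$
f(x)=\prod_b\Big(\frac{x-\xi_b}{\xi_b'}\Big)^2=\sum_{r\le2L}a_rx^r,\qquad\Psi(q)=\sum_iq_iu_i(q)f(sq_i)=\sum_ra_r(r+1)!\,\phi_{r+1}(q).
$$

Then $\Psi(p)=0$. We have $|a_r|=O(\lambda^{-r})$ for all $r$, and $|a_r|=O(\lambda^{2-2L}(\xi_L')^{2L-2-r})$ for $r>2L-2$. Also $\phi_{r+1}(p)\le\min(1,\xi_L)^r$. Together these give $|a_r|\sqrt{\phi_{r+1}(p)}=O(\lambda^{-\alpha/2})$.

Condition (A1) implies $|\phi_j(q)-\phi_j(p)|=O(\sqrt{\phi_j(p)/M}+1/M)$ for $1\le j\le2L+1$. Hence

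$$
\Psi(q)=O\big(\lambda^{-\alpha/2}M^{-1/2}+\lambda^{-2L}/M\big)=O(C'^{-1/2}).
$$

If $x\ge\gamma\lambda$ and $|x-\xi_b|>\gamma x$ for all $b$, then $f(x)=\Omega(1)$. So the labels with $q_i<1/s$ for which $x=sq_i$ is of this kind have total mass at most $\gamma$. The same is true of the labels with $sq_i<\gamma\lambda$. Rounding each $q_i$ to zero or to a level of $p$ thus moves $O(\gamma)$ mass, and renormalizing gives a member of $\mathcal P$. ∎

## 5 Discussion and future work

For label-invariant properties at constant distance, the trade-off between samples and memory is now given by Definition 2, up to logarithmic factors in the memory. Several questions remain.

The first is the dependence on the distance. We lose polynomial factors in $1/\gamma$, so we do not recover the fine dependence on $\varepsilon$ of the testers in [CY24]. The second concerns unbalanced properties of several distributions. We used balance to ensure that every mark has many singletons, and without it a tester may gain by filtering out heavy labels before storing anything.

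The third is whether the factor $\log^2n$ for many passes is necessary. The last is what happens with many passes *and* quantum memory. Cut-and-paste fails in that model, and quantum search suggests that the dependence on $P$ may change.

## A About three auxiliary inequalities

### A.1 The variance bound (4)

Given all the counts, the $M$ terms are i.i.d. with mean $\sum_iZ_i$, where $Z_i=\sum_ap_{ia}f(a,N_i)$. The conditional variance accounts for the term $1/M$. Since $Z_i^2\le|p_i|\sum_ap_{ia}f(a,N_i)^2$, it suffices to show that $\operatorname{Var}\sum_iZ_i\le3\sum_i\operatorname{Var}Z_i$.

Reveal the $s'$ samples one at a time. Given the past, the next martingale difference of $Z_i$ is a constant plus a function $\zeta_i$ that vanishes unless the next label is $i$. By Cauchy–Schwarz, $\operatorname{Var}\zeta_i\ge(1-|p_i|)\,\mathbb E\zeta_i^2$. The $\zeta_i$ have disjoint supports, so summing over the labels with $|p_i|\le1/2$ gives

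$$
\operatorname{Var}\sum\zeta_i\le\sum\mathbb E\zeta_i^2\le2\sum\operatorname{Var}\zeta_i .
$$

At most one label remains, and $(\sqrt{2y}+\sqrt z)^2\le3(y+z)$. Summing over the steps proves the claim.

### A.2 A noisy sign

Let $V$ be a fair sign, and let $S$ be a system in state $\sigma+V\Delta$. Let $W$ be an independent sign of mean $\theta$. We show that $I(VW;S)\le\theta^2I(V;S)$, which for classical $S$ is the usual strong data-processing inequality. With $f(y)=y\ln y$,

$$
I(VW;S)=\tfrac12\operatorname{tr}f(\sigma+\theta\Delta)+\tfrac12\operatorname{tr}f(\sigma-\theta\Delta)-\operatorname{tr}f(\sigma).
$$

Use the representation $f(y)=\int_0^\infty(\frac y{1+z}-1+\frac z{y+z})\,dz$. Let $E_z=(\sigma+z)^{-1/2}\Delta(\sigma+z)^{-1/2}$, which has norm less than $1$. Expanding the resolvents gives

$$
I(VW;S)=\sum_{r\ge1}\theta^{2r}\int_0^\infty z\operatorname{tr}\big[(\sigma+z)^{-1}E_z^{2r}\big]\,dz .
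$$

All coefficients are nonnegative, and the value at $\theta=1$ is $I(V;S)$. The claim follows.

### A.3 The correlation bound (6)

Multiply each coordinate of $X$ and $Y$ by the absolute value of a fresh standard Gaussian. This gives independent standard Gaussian vectors $\tilde X,\tilde Y$, which are still independent given $\Pi$. They satisfy $\mathbb E[\langle\tilde X,\tilde Y\rangle\mid\Pi]=\frac2\pi\mathbb E[\langle X,Y\rangle\mid\Pi]$.

Fix a value of $\Pi$. Let $\Sigma,\Sigma'$ be the conditional covariances of $\tilde X,\tilde Y$. Let $D,D'$ be the relative entropies of their conditional laws with respect to the standard Gaussian. These equal the relative entropies of the conditional laws of $X,Y$ with respect to the uniform law, so $\mathbb E[D+D']=I(X,Y;\Pi)$.

The conditional mean of $\|\tilde X\|_2^2$ is $N$, and Gaussians maximize entropy for a given covariance. Hence $\ln\det\Sigma\ge-2D$, and likewise $\ln\det\Sigma'\ge-2D'$. Using conditional independence, and then $y\ge1+\ln y$ on the eigenvalues of $\Sigma\Sigma'$,

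$$
\operatorname{Var}(\langle\tilde X,\tilde Y\rangle\mid\Pi)\ge\operatorname{tr}(\Sigma\Sigma')\ge N+\ln\det(\Sigma\Sigma')\ge N-2D-2D' .
$$

The unconditional variance is $N$. By the law of total variance,

$$
\frac4{\pi^2}\,\mathbb E\big[\,\mathbb E[\langle X,Y\rangle\mid\Pi]^2\,\big]\le2\,I(X,Y;\Pi),
$$

and (6) follows since $\pi^2/2<5$. ∎
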